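\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sk}{\mathcal{S}(\omega)}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\half}{\tfrac12}

\title{USBL/DVL Navigation in Unknown Currents with an Arbitrary Receiver Array: A Necessary and Sufficient Condition for Robust Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morgado, Batista, Oliveira and Silvestre gave a globally stable position and current filter for a vehicle carrying rate gyros, a Doppler Velocity Log (DVL) and an Ultra-Short Baseline (USBL) array with four non-coplanar receivers. This paper determines exactly when robust estimation is possible with any array, assuming only bounded DVL readings and an average measurement rate bounded above and below. The condition is that, over every time window of some fixed length, the receivers stay uniformly away, in mean square, from every plane that translates at constant velocity. If it holds, a nine-state Kalman filter converges globally at any prescribed exponential rate, up to an error proportional to the squared-range noise and the state-weighted disturbances. If it fails, no causal estimator has finite worst-case error under arbitrarily small range noise and current variation, even given the initial state. Moreover, on a finite interval without process disturbances, the least-squares form of the filter is exactly minimax among all estimators, when noise is measured on the squared ranges and the worst case is taken over all states.
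\end{abstract}

\section{Introduction}

A submerged vehicle relies on acoustic ranging to correct the drift of its dead reckoning. The designer of such a system needs to know which combinations of sensors and manoeuvres allow reliable estimation, and whether the failure of one filter could be cured by another. This paper answers both questions for navigation with a single transponder.

Consider a vehicle that moves in an unknown current. A DVL gives its velocity relative to the water, rate gyros give its angular velocity, and $n_r$ receivers on the hull measure their distances to a fixed transponder. Morgado, Batista, Oliveira and Silvestre \cite{MBOS} embedded this nonlinear system in a linear time-varying (LTV) system with $8+n_r$ states. Their main theorem states that the LTV system is uniformly completely observable (UCO), so that its Kalman filter is globally stable. It requires four non-coplanar receivers, continuous measurements, ranges bounded above and away from zero, and bounded velocities and accelerations. Noise in the system matrices is not analysed, and the filter is not claimed to be optimal.

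Most related work concerns a single receiver. State augmentation for that case was developed in \cite{BSO}, and Indiveri and Parlangeli \cite{IP} gave a finite-interval Gramian test based on squared ranges. Trimming trajectories were studied in \cite{Crasta}. Hamel and Samson \cite{HS} proved global exponential stability under sufficient excitation conditions on a smooth velocity, and the augmentation was extended to other quadratic outputs in \cite{TBD}. The closest result is that of Berkane \cite[Prop.~25]{Berkane}, an exact excitation condition for augmented integrator chains with smooth inputs and continuous ranges to fixed anchors. That condition concerns the augmented LTV system. Since augmentation discards algebraic constraints, it leaves open whether a nonlinear estimator can succeed where the linear one fails. The constraints do matter in static localization, where enforcing them can greatly improve accuracy \cite{BSL}.

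The main contribution of this paper is Theorem~\ref{thm:main}. For any array, bounded DVL readings, and continuous, sampled or asynchronous measurements with a rate bounded above and below, one $3\times3$ matrix inequality is equivalent to each of the following: uniform complete observability, robust global exponential convergence of a Kalman filter, and the existence of any robust estimator at all. No bound on the ranges or on the angular velocity, and no smoothness, is needed. Three further results accompany it:
\begin{itemize}
\item an explicit observability estimate, with a window length of optimal order (Theorem~\ref{thm:uco});
\item the necessary and sufficient form of the main theorem of \cite{MBOS}, for the LTV system and in the setting of that paper (Theorem~\ref{thm:source});
\item a proof that, on a finite interval without process disturbances, discarding the constraints costs nothing in the worst case over all states, for noise on the squared ranges (Theorem~\ref{thm:minimax}).
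\end{itemize}
The augmented states are those of \cite{HS}, which build on \cite{BSO}, and the filter is the standard one with exponential forgetting \cite{BBH}. Neither is claimed as new.

Section~\ref{sec:framework} describes the model. Section~\ref{sec:design} derives the filter and proves the theorems. Section~\ref{sec:examples} treats particular arrays and the sharpness of the estimates, and Section~\ref{sec:conclusions} concludes.

\section{Problem framework}\label{sec:framework}

Let $r(t),v_c(t)\in\mathbb R^3$ be the transponder position and the current, both in body coordinates. Let $b_1,\dots,b_{n_r}$, $n_r\ge1$, be the receiver positions. Let $\omega(t)$ and $v_r(t)$ be the \emph{readings} of the gyros and the DVL, and write $\Sk x=\omega\times x$. The Euclidean norm is $|\cdot|$. For $t\ge0$ the model is
\begin{equation}\label{eq:sys}
\dot r=-\Sk r-v_c-v_r+d_1,\qquad
\dot v_c=-\Sk v_c+d_2,\qquad
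y_i=\half|b_i-r|^2+n_i .
\end{equation}
With $d_1=d_2=0$ and $n=0$ this is the system of \cite{MBOS}, with $y_i=\half\rho_i^2$ in place of the range $\rho_i=|b_i-r|$. Such solutions are called \emph{undisturbed}. A range error $\epsilon_i$ gives $n_i=\rho_i\epsilon_i+\half\epsilon_i^2$. DVL errors enter $d_1$, and variations of the current enter $d_2$. A gyro error $\tilde\omega$ adds $\tilde\omega\times r$ to $d_1$ and $\tilde\omega\times v_c$ to $d_2$. Thus \eqref{eq:sys} includes multiplicative noise without approximation.

The times at which $y_i$ is available are described by a Borel measure $\nu_i$ on $(0,\infty)$. It is Lebesgue measure for continuous readings and a sum of unit atoms for sampled ones. For an interval $J$ and functions $f=(f_1,\dots,f_{n_r})$, put
\[
\nu(J)=\sum_i\nu_i(J),\qquad \|f\|_J^2=\sum_i\int_J f_i^2\,d\nu_i .
\]
The following is assumed throughout.

\begin{assum}\label{as:basic}
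The signal $\omega$ is locally integrable, and $v_r$ is measurable with $|v_r|\le U$. In a suitable unit of time, $0<\mu_0\le\nu((t,t+1])\le\mu_1<\infty$ for all $t\ge0$.
\end{assum}

In practice this excludes only unbounded speeds, unbounded sampling rates and arbitrarily long outages of the whole array. Individual receivers may fall silent for ever.

The size of the perturbations up to time $t$ is
\[
\delta(t)=\sup_{s\le t}\|n\|_{(s-1,s]}+\operatorname*{ess\,sup}_{[0,t]}\;(1+|r|+|v_c|)(|d_1|+|d_2|).
\]
The problem is to decide when $r$ can be estimated with an error controlled by $\delta$, and to give a filter that does so whenever this is possible.

\section{Filter design}\label{sec:design}

Section~\ref{sec:transf} rewrites the problem in dead-reckoning coordinates, and Section~\ref{sec:aug} introduces the LTV system. Section~\ref{sec:obs} characterizes its observability and shows what the loss of observability implies for the nonlinear system. Section~\ref{sec:kf} treats the filter. The letter $K$ denotes constants that may change from line to line and never depend on time.

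\subsection{State transformation}\label{sec:transf}

Let $\dot\R=\R\Sk$ with $\R(0)=I$, and let $u=\R v_r$. The dead-reckoned positions of the vehicle and of the receivers are the known signals
\[
c_0(t)=\int_0^tu(s)\,ds,\qquad c_i(t)=c_0(t)+\R(t)b_i .
\]
With $p=\R r+c_0$, system \eqref{eq:sys} becomes
\begin{equation}\label{eq:p}
\dot p=-\R v_c+\R d_1,\qquad \tfrac{d}{dt}(\R v_c)=\R d_2,\qquad y_i=\half|c_i-p|^2+n_i .
\end{equation}
Along undisturbed solutions $p$ is an affine function of time. Conversely, every $C^1$, piecewise $C^2$ curve $p$ defines a solution of \eqref{eq:sys} with
\begin{equation}\label{eq:curve}
d_1=0,\qquad |r|=|p-c_0|,\qquad |v_c|=|\dot p|,\qquad |d_2|=|\ddot p| .
\end{equation}
Inside a norm $\|\cdot\|_J$, the letter $c$ stands for the family $(c_1,\dots,c_{n_r})$.

\subsection{State augmentation}\label{sec:aug}

Let $z=(r,\;v_c,\;\half|r|^2,\;r^Tv_c,\;|v_c|^2)\in\mathbb R^9$. Differentiation gives
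\begin{equation}\label{eq:ltv}
\dot z=A(t)z+Bv_r+w,\qquad y_i-\half|b_i|^2=C_iz+n_i,
\end{equation}
where
\[
A=\begin{bmatrix}
-\Sk&-I&0&0&0\\ 0&-\Sk&0&0&0\\ -v_r^T&0&0&-1&0\\ 0&-v_r^T&0&0&-1\\ 0&0&0&0&0
\end{bmatrix},\quad
B=\begin{bmatrix}-I\\0\\0\\0\\0\end{bmatrix},\quad
w=\begin{bmatrix}d_1\\d_2\\r^Td_1\\v_c^Td_1+r^Td_2\\2v_c^Td_2\end{bmatrix},
\]
and $C_i=[\,-b_i^T\;\;0\;\;1\;\;0\;\;0\,]$. Note that $|w|\le2\delta(t)$ almost everywhere on $[0,t]$. Let $\Phi$ be the transition matrix of $A$, and let $\Pol_k$ be the real polynomials in time of degree at most $k$.

\begin{lemma}\label{lem:flow}
Fix $t\ge0$. For a solution $\zeta=(\zeta_1,\dots,\zeta_5)$ of $\dot\zeta=A\zeta$, set
\[
a(s)=\R(s)\zeta_1(s),\qquad h(s)=\zeta_3(s)+a(s)^T(c_0(s)-c_0(t)).
\]
Then $\zeta\mapsto(a,h)$ is a linear bijection onto $\Pol_1^3\times\Pol_2$, and
\begin{align}
C_i\zeta(s)&=h(s)-a(s)^T(c_i(s)-c_0(t)),\label{eq:out}\\
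|\zeta(t)|^2&=|a(t)|^2+|\dot a|^2+h(t)^2+\dot h(t)^2+\ddot h^2.\label{eq:norm}
\end{align}
Moreover, $\|\Phi(s,t)\|\le K(1+|s-t|)^2$ for all $s,t\ge0$.
\end{lemma}

\begin{proof}
The vector $\R\zeta_2$ is constant and $\dot a=-\R\zeta_2$. Since $a^Tu=v_r^T\zeta_1$ and $\dot a^Tu=-v_r^T\zeta_2$,
\[
\dot h=-\zeta_4+\dot a^T(c_0(s)-c_0(t)),\qquad \ddot h=\zeta_5,
\]
and $\zeta_5$ is constant. Evaluation at $s=t$ gives \eqref{eq:norm}. Hence the map is injective, and both spaces have dimension nine. Equation \eqref{eq:out} follows from $b_i^T\zeta_1=a^T\R b_i$. Solving the formulas above for $\zeta(s)$ and using $|c_0(s)-c_0(t)|\le U|s-t|$ gives the bound on $\Phi$.
\end{proof}

\subsection{Observability analysis}\label{sec:obs}

The observability Gramian of \eqref{eq:ltv} is
\[
\mathcal W(t,t+L)=\sum_i\int_{(t,t+L]}\Phi(s,t)^TC_i^TC_i\Phi(s,t)\,d\nu_i(s).
\]
The system is UCO if $\alpha_1I\preceq\mathcal W(t,t+L)\preceq\alpha_2I$ for some $L,\alpha_1,\alpha_2>0$ and all $t\ge0$. The upper bound always holds, by Lemma~\ref{lem:flow} and Assumption~\ref{as:basic}.

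\begin{defn}
Let $\Gamma(t,T)$ be the symmetric $3\times3$ matrix given by
\[
e^T\Gamma(t,T)e=\min_{\ell\in\Pol_1}\|e^Tc-\ell\|^2_{(t,t+T]},\qquad e\in\mathbb R^3 .
\]
The swept array is \emph{uniformly non-coplanar} if there are $T,\gamma>0$ such that
\begin{equation}\label{eq:unc}
\Gamma(t,T)\succeq\gamma I\qquad\text{for all }t\ge0 .
\end{equation}
\end{defn}

The matrix $\Gamma$ is the residual scatter matrix of a linear regression of the receiver positions on time, so it can be computed on board without the range values. For $|e|=1$, the number $e^Tc_i-\ell$ is the signed distance from receiver $i$ to a plane that translates at constant velocity.

The next proof uses the fact that a polynomial on a long window is almost constant on a short one. This idea also underlies the real-spectrum criteria of \cite{HS} and \cite[Thm.~11]{Berkane}. For bounded ranges and continuous measurements, the qualitative statement could be derived from the latter. Here neither restriction is made, and the constants are explicit.

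\begin{thm}\label{thm:uco}
System \eqref{eq:ltv} is UCO if and only if the swept array is uniformly non-coplanar. More precisely, suppose that \eqref{eq:unc} holds and put
\[
\Delta=UT+\max_i|b_i|,\qquad \mu=\sup_t\nu((t,t+T]),\qquad \chi=\Delta\sqrt{\mu/\gamma}.
\]
If $N\ge135\chi$ is a multiple of $5$, then every solution of $\dot\zeta=A\zeta$ satisfies
\begin{equation}\label{eq:gain}
\max_{[t,t+NT]}|\zeta_1|\le\frac{6}{\sqrt{N\gamma}}\,\|C\zeta\|_{(t,t+NT]}\qquad\text{for all }t\ge0,
\end{equation}
and \eqref{eq:ltv} is UCO with $L=NT$.
\end{thm}

\begin{proof}
Suppose that \eqref{eq:ltv} is UCO. Given a unit vector $e$ and $\ell\in\Pol_1$, take $a\equiv e$ and $h=\ell-e^Tc_0(t)$ in Lemma~\ref{lem:flow}. Then $C_i\zeta=\ell-e^Tc_i$ and $|\zeta(t)|\ge1$, so $\Gamma(t,L)\succeq\alpha_1I$.

Now suppose \eqref{eq:unc}. Translate time and space so that $t=0$ and $c_0(0)=0$. Put
\[
L=NT,\quad f_i=h-a^Tc_i,\quad E=\sqrt{5/N}\,\|f\|_{(0,L]},\quad \alpha=\max_{[0,L]}|a|,\quad h_2=\half\ddot h .
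\]
Then $|\dot a|\le2\alpha/L$, and $|c_i|\le N\Delta$ on $[0,L]$. On any window $J=(\tau,\tau+T]$ one has $|c_i-c_0(\tau)|\le\Delta$. Hence \eqref{eq:unc} gives $\nu(J)\ge\gamma/\Delta^2$, and in particular $\chi\ge1$.

The first step is to bound $h_2$. Split $(0,L]$ into $N$ windows of length $T$. The first, third and last fifths of $(0,L]$ contain windows $J_1,J_2,J_3$, respectively, with $\|f\|_{J_j}\le E$. Each $J_j$ contains a time $s_j$ at which $|f_i(s_j)|\le E\Delta/\sqrt\gamma$ for some $i$. Therefore
\begin{equation}\label{eq:hs}
|h(s_j)|\le E\Delta/\sqrt\gamma+\alpha N\Delta,\qquad j=1,2,3 .
\end{equation}
The gaps $l_1=s_2-s_1$ and $l_2=s_3-s_2$ are at least $L/5$, and their sum is at least $3L/5$. Thus $l_1l_2\ge2L^2/25$. The number $h_2$ is the second divided difference of $h$ at the $s_j$, and the absolute values of the weights in that difference add up to $2/(l_1l_2)$. So
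\begin{equation}\label{eq:h2}
|h_2|T^2\le\frac{25}{N^2}\left(\frac{E\Delta}{\sqrt\gamma}+\alpha N\Delta\right).
\end{equation}

The second step is to bound $\alpha$. The convex function $|a|$ attains $\alpha$ at $0$ or at $L$. Let $(\tau,\tau+T]$ be $J_1$ in the first case and $J_3$ in the second. Then $|a(\tau)|\ge\alpha-|\dot a|L/5\ge3\alpha/5$. On this window
\[
f_i(s)=\ell(s)-a(\tau)^Tc_i(s)-(s-\tau)\dot a^T(c_i(s)-c_0(\tau))+h_2(s-\tau)^2,
\]
with $\ell\in\Pol_1$ independent of $i$. By \eqref{eq:unc} and the triangle inequality,
\[
\tfrac35\alpha\sqrt\gamma\le E+\sqrt\mu\left(2\alpha\Delta/N+|h_2|T^2\right).
\]
Inserting \eqref{eq:h2} and using $N\ge135\chi\ge135$ gives
\[
\frac35\alpha\le\left(1+\frac{25\chi}{N^2}\right)\frac{E}{\sqrt\gamma}+\frac{27\chi}{N}\alpha\le1.002\frac{E}{\sqrt\gamma}+\frac15\alpha .
\]
This proves \eqref{eq:gain}, because $2.505\sqrt5<6$.

Finally, $|a(0)|$, $|\dot a|$ and, by \eqref{eq:hs}, the three values $|h(s_j)|$ are now at most $KE$. The $s_j$ are $L/5$-separated, so Lagrange interpolation bounds the coefficients of $h$ by $KE$. By \eqref{eq:norm}, $|\zeta(0)|\le K\|f\|_{(0,L]}$, which is the lower bound on the Gramian.
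\end{proof}

The same condition governs the LTV system of \cite{MBOS}. Its unforced dynamics are
\begin{equation}\label{eq:mbos}
\begin{gathered}
\dot x_1=-x_2,\qquad\dot x_2=0,\qquad\dot x_a=-u^Tx_2-x_b,\qquad\dot x_b=0,\\
\rho_i\dot\xi_i=(b_i^T\Sk\R^T-u^T)x_1+b_i^T\R^Tx_2-x_a,\qquad i=1,\dots,n_r .
\end{gathered}
\end{equation}
Its output $Y$ consists of a fixed invertible linear image of $(\xi_1,\dots,\xi_{n_r})$ and of the quantities $2(b_i-b_j)^T\R^Tx_1/(\rho_i+\rho_j)+\xi_i-\xi_j$ for $i<j$.

\begin{thm}\label{thm:source}
Suppose that the measurements are continuous, that $\omega$ is bounded, and that the $\rho_i$ are the ranges of an undisturbed solution with $0<R_{\min}\le\rho_i\le R_{\max}$. Then \eqref{eq:mbos} is UCO if and only if the swept array is uniformly non-coplanar.
\end{thm}

\begin{proof}
The coefficients of \eqref{eq:mbos} are bounded, so only the lower Gramian bound matters. Each $\rho_i=|c_i-p|$ has a bounded derivative. Identify $(\R^Tx_1,\R^Tx_2,x_a,x_b)$ with $(\zeta_1,\zeta_2,\zeta_4,\zeta_5)$, which obey the same equations. This leaves $\zeta_3$ and the $\xi_i$ determined up to their initial values. With $f_i=C_i\zeta$, differentiation gives $\dot f_i=\rho_i\dot\xi_i$, and so
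\begin{equation}\label{eq:two}
\frac{d}{ds}(f_i-\rho_i\xi_i)=-\dot\rho_i\xi_i,\qquad
\frac{d}{ds}\Bigl(\xi_i-\frac{f_i}{\rho_i}\Bigr)=\frac{\dot\rho_i}{\rho_i^2}f_i .
\end{equation}
Since $(b_i-b_j)^T\zeta_1=f_j-f_i$, the norm $|Y|$ is uniformly equivalent to $\sum_i|\xi_i|+\sum_{i<j}|f_i-f_j|$. Below, $\|\cdot\|$ is the $L^2$ norm on $[t,t+L]$, with $L$ the window length of the system assumed to be UCO.

Let \eqref{eq:ltv} be UCO and take a solution of \eqref{eq:mbos}. Choose $\zeta_3(t)$ so that $f_1(t)=\rho_1(t)\xi_1(t)$. The first identity in \eqref{eq:two} gives $\|f_1\|\le K\|\xi_1\|$. Hence $\|f\|\le K\|Y\|$ and $|\zeta(t)|\le K\|Y\|$. It follows that $|\dot\xi_i|\le K\|Y\|$ on the window. Together with $\|\xi_i\|\le K\|Y\|$ this gives $|\xi_i(t)|\le K\|Y\|$. So \eqref{eq:mbos} is UCO.

Let \eqref{eq:mbos} be UCO and take a solution $\zeta$. Choose $\xi_i(t)=f_i(t)/\rho_i(t)$. The second identity gives $\|Y\|\le K\|f\|$, so the state of \eqref{eq:mbos} at time $t$ is bounded by $K\|f\|$. The same bound holds for $\zeta_3(t)=\rho_1(t)\xi_1(t)+b_1^T\zeta_1(t)$. So \eqref{eq:ltv} is UCO, and Theorem~\ref{thm:uco} completes the proof.
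\end{proof}

Failure of \eqref{eq:unc} might still be a defect of the augmentation alone. The mirror ambiguity of coplanar receivers is classical, but an estimator that knows the initial state might hope to remember the correct side of the plane. The next theorem shows that it cannot.

\begin{thm}\label{thm:converse}
Suppose that the swept array is not uniformly non-coplanar, and fix an initial state. There is a constant $K_0$ with the following property. For all $D>0$ and $0<\varepsilon\le1$ there are a time $t_*$ and two solutions of \eqref{eq:sys} from that state, with identical outputs on $[0,t_*]$, such that
\[
|r_+(t_*)-r_-(t_*)|=2D,
\]
while both satisfy $d_1=0$, $|d_2|\le\varepsilon$, $\|n\|_{(0,t_*]}\le\varepsilon$ and $\delta(t_*)\le K_0$. If the undisturbed solution from that state is bounded, one can also arrange that $\delta(t_*)\le\varepsilon$ and $|r_\pm|\le K_0+D$ on $[0,t_*]$.
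\end{thm}

\begin{proof}
The curve $p$ is steered slowly onto a plane that almost contains the receivers, and is then made to leave it on either side. Let $r^\circ,p^\circ$ be the undisturbed solution. Put $\eta=\min\{1,\varepsilon/(2D)\}$ and let $L\ge4$. In this proof $K$ is independent of $L$, $D$ and $\varepsilon$.

Since \eqref{eq:unc} fails for $T=2L$ and $\gamma=\eta^2$, there are a unit vector $e$ and $\ell\in\Pol_1$ such that $e^Tc-\ell$ has norm at most $\eta$ on some window of length $2L$. Let $J=(\tau,\tau+L]$ be the second half of that window. Then $\tau\ge L$ and $\|e^Tc-\ell\|_J\le\eta$. Define the affine functions
\[
\bar p=p^\circ-p^\circ(\tau)+c_0(\tau),\qquad \kappa=\ell-e^T\bar p,\qquad m=\bar p+\kappa e,
\]
so that $e^Tm=\ell$. Set $(\beta,L_s)=(1,L)$ if $r^\circ$ is bounded, and $(\beta,L_s)=(L,\tau)$ otherwise.

The function $\bar p-c_0=\R r^\circ-\R(\tau)r^\circ(\tau)$ vanishes at $\tau$ and is $K$-Lipschitz. Hence, for $0\le i\le n_r$, $|c_i-\bar p|$ is at most $K$ on $[\tau,\tau+1]$ and at most $K\beta$ on $J$. By Assumption~\ref{as:basic}, the first and last unit intervals of $J$ each contain a time at which $|e^Tc_i-\ell|\le\mu_0^{-1/2}$ for some $i$. At these two times $|\kappa|\le K$ and $|\kappa|\le K\beta$, respectively, and the times are at least $L/2$ apart. Therefore
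\begin{equation}\label{eq:m}
|\kappa(\tau)|\le K,\qquad|\dot\kappa|\le K\beta/L,\qquad|\dot m|\le K,\qquad|m-c_0|\le K\beta\ \text{ on }J .
\end{equation}

\emph{Approach.} Both solutions follow $p^\circ$ until time $\tau-L_s\ge0$. On $[\tau-L_s,\tau]$ both follow $p^\circ+q$, where $q$ is the cubic with $q=\dot q=0$ at $\tau-L_s$ and
\[
q(\tau)=\kappa(\tau)e-\R(\tau)r^\circ(\tau),\qquad\dot q(\tau)=\dot\kappa e .
\]
Thus $p^\circ+q$ and $m$ have the same value and derivative at $\tau$. Rescaling to the unit interval gives $|q^{(j)}|\le KQ/L_s^j$ for $j=0,1,2$, where $Q=|q(\tau)|+L_s|\dot q(\tau)|$.

If $r^\circ$ is bounded, then $Q\le K$ by \eqref{eq:m}. So \eqref{eq:curve} gives, on $[0,\tau]$,
\[
|r|\le K,\qquad|v_c|\le K,\qquad|d_2|\le K/L^2 .
\]
Otherwise $|r^\circ|\le K\tau$ on $[0,\tau]$ and $Q\le K\tau$, so on this interval
\[
|r|\le K\tau,\qquad|v_c|\le K,\qquad|d_2|\le K/\tau\le K/L .
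\]
The product $(1+|r|+|v_c|)|d_2|$ is thus at most $K/L^2$ in the first case and at most $K$ in the second. Take $n=0$ on $[0,\tau]$.

\emph{Separation.} On $J$ put $\vartheta(s)=D(s-\tau)^2/L^2$ and $p_\pm=m\pm\vartheta e$. These curves continue the approach in a $C^1$ manner, and
\[
\half|c_i-p_\pm|^2=\half|c_i-m|^2+\half\vartheta^2\mp\vartheta\,(e^Tc_i-\ell).
\]
The noises $n_i=\pm\vartheta\,(e^Tc_i-\ell)$ make the two outputs equal, and $\|n\|_J\le D\eta\le\varepsilon/2$. By \eqref{eq:curve} and \eqref{eq:m}, on $J$,
\[
|r_\pm|\le K\beta+D,\qquad|v_c|\le K+2D/L,\qquad|d_2|=2D/L^2 .
\]
Since $\beta\le L$, the product $(1+|r|+|v_c|)|d_2|$ tends to zero uniformly on $J$ as $L\to\infty$. At $t_*=\tau+L$ the two positions differ by $2D$. All claims follow for large $L$.
\end{proof}

\subsection{Kalman filter}\label{sec:kf}

Fix $\lambda>0$, $M(0)\succ0$ and an initial estimate $\hat z(0)$, and put $\psi(0)=M(0)\hat z(0)$. In information form, the Kalman filter with forgetting for \eqref{eq:ltv} is $\hat z=M^{-1}\psi$, where
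\begin{equation}\label{eq:kf}
\begin{aligned}
dM&=-(2\lambda M+A^TM+MA)\,dt+\sum_iC_i^TC_i\,d\nu_i,\\
d\psi&=(-2\lambda\psi-A^T\psi+MBv_r)\,dt+\sum_iC_i^T\bigl(y_i-\half|b_i|^2\bigr)\,d\nu_i .
\end{aligned}
\end{equation}
For sampled data, the sums are jumps at the sampling times. The estimates of $r$ and $v_c$ are the first six entries of $\hat z$. The main result can now be stated.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:basic}, the following are equivalent.
\begin{enumerate}
\item[(i)] The swept array is uniformly non-coplanar.
\item[(ii)] The LTV system \eqref{eq:ltv} is UCO.
\item[(iii)] For every $\lambda>0$ and $M(0)\succ0$ there is $K$ such that, for all solutions of \eqref{eq:sys}, all $\hat z(0)$ and all $t\ge0$,
\[
|\hat z(t)-z(t)|\le K\exp(-\lambda t)\,|\hat z(0)-z(0)|+K\delta(t).
\]
\item[(iv)] For some initial state there are a causal estimator $\hat r$ and a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ such that $|\hat r(t)-r(t)|\le\varphi(\delta(t))$ for all solutions from that state and all $t\ge0$.
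\end{enumerate}
In (iv), $\hat r(t)$ may be any function of the outputs on $[0,t]$, the initial state, the measures $\nu_i$, and the entire past and future of $\omega$ and $v_r$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:uco} gives (i)$\Leftrightarrow$(ii). Statement (iii) implies (iv) on taking $\hat z(0)=z(0)$.

Suppose that (iv) holds and (i) fails. Apply Theorem~\ref{thm:converse} with $D>\varphi(K_0)$. The estimator returns the same value at $t_*$ for both solutions, so it errs by at least $D$ on one of them. This contradicts $\delta(t_*)\le K_0$.

It remains to show that (ii) implies (iii). Write $G(s,t)=\exp(-2\lambda(t-s))\Phi(s,t)^T$ for $s\le t$. The solution of the first equation in \eqref{eq:kf} is
\[
M(t)=G(0,t)M(0)\Phi(0,t)+\sum_i\int_{(0,t]}G(s,t)C_i^TC_i\Phi(s,t)\,d\nu_i(s).
\]
By Lemma~\ref{lem:flow}, $\Phi$ grows at most polynomially. Summing over unit intervals therefore gives $M(t)\preceq KI$. For $t\ge L$,
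\[
M(t)\succeq\exp(-2\lambda L)\,\Phi(t-L,t)^T\,\mathcal W(t-L,t)\,\Phi(t-L,t)\succeq K^{-1}I,
\]
since $\Phi(t-L,t)^{-1}=\Phi(t,t-L)$ is bounded. For $t\le L$, the term containing $M(0)$ gives a lower bound of the same kind.

By \eqref{eq:ltv} and \eqref{eq:kf}, the vector $\tilde\psi=\psi-Mz=M(\hat z-z)$ satisfies
\[
d\tilde\psi=-(2\lambda I+A^T)\tilde\psi\,dt-Mw\,dt+\sum_iC_i^Tn_i\,d\nu_i .
\]
Hence
\[
\tilde\psi(t)=G(0,t)\tilde\psi(0)-\int_0^tG(s,t)M(s)w(s)\,ds+\sum_i\int_{(0,t]}G(s,t)C_i^Tn_i(s)\,d\nu_i(s).
\]
Here $\|G(s,t)\|\le K\exp(-\lambda(t-s))$ and $|w|\le2\delta(t)$. By the Cauchy--Schwarz inequality, $\sum_i\int_{(s-1,s]}|n_i|\,d\nu_i\le\sqrt{\mu_1}\,\delta(t)$ for $s\le t$. Summing over unit intervals and using the two bounds on $M$ gives (iii).
\end{proof}

No smallness of the perturbations is required in (iii). Theorem~\ref{thm:main} shows that the discarded constraints do not enlarge the class of missions on which robust estimation is possible. The last theorem shows that they do not improve the worst-case accuracy on a finite interval either.

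Fix a bounded interval $J=(t_0,t_1]$ and $k\ge1$. Suppose that $y_i=\half|c_i-p|^2+n_i$ on $J$, with an unknown $p\in\Pol_k^3$. The case $k=1$ is \eqref{eq:p} without process disturbances, and larger $k$ allows polynomial currents. The quantity to be estimated is $Hp$, where $H$ is a linear map into a Euclidean space. For instance, $Hp=p(t_1)$ gives $r(t_1)$ up to a known rigid motion. Let
\begin{equation}\label{eq:ls}
(\hat p,\hat h)\in\Pol_k^3\times\Pol_{2k}\quad\text{minimize}\quad\bigl\|y-\half|c|^2+\hat p^Tc-\hat h\bigr\|_J .
\end{equation}
This linear problem ignores the constraint $\hat h=\half|\hat p|^2$, as does the relaxation in \cite{PDS}. For $k=1$ it is, by Lemma~\ref{lem:flow}, the least-squares problem solved by \eqref{eq:kf} with $\lambda=0$ and $M(t_0)=0$, $\psi(t_0)=0$. Let $g$ be the smallest constant such that
\begin{equation}\label{eq:g}
|Ha|\le g\,\|h-a^Tc\|_J\qquad\text{for all }(a,h)\in\Pol_k^3\times\Pol_{2k},
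\end{equation}
with $g=\infty$ if there is none.

Part (a) below uses the polarization argument familiar from phase retrieval \cite{BCMN}. Part (b) uses the following case of the van Trees inequality.

\begin{lemma}[\cite{GL}]\label{lem:vt}
Let $X\sim\mathcal N(F(\theta),\sigma^2I)$, where $F$ and a scalar function $\phi$ are smooth on $[-\Theta,\Theta]$. Let $\langle\cdot\rangle$ denote the average over $\theta$ with density $\Theta^{-1}\cos^2(\pi\theta/2\Theta)$. Every measurable estimator $\hat\phi$ satisfies
\[
\bigl\langle\mathbb E_\theta(\hat\phi(X)-\phi(\theta))^2\bigr\rangle\ge\frac{\langle\phi'\rangle^2}{\langle|F'|^2\rangle/\sigma^2+\pi^2/\Theta^2}.
\]
\end{lemma}

\begin{thm}\label{thm:minimax}
In the setting above, for every array and every motion:
\begin{enumerate}
\item[(a)] If an estimator $\mathcal E$ satisfies $|\mathcal E(y)-Hp|\le g'\|n\|_J$ for all $p\in\Pol_k^3$ and all $n$, with $g'<\infty$, then $g'\ge g$. If $g<\infty$, then $H\hat p$ satisfies this bound with $g'=g$.
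\item[(b)] Suppose that $H$ is scalar and that the data are finitely many samples (unit atoms) with independent $\mathcal N(0,\sigma^2)$ noises. Then, for every $\sigma>0$,
\[
\inf_{\mathcal E}\;\sup_{p\in\Pol_k^3}\mathbb E\,(\mathcal E(y)-Hp)^2=\sigma^2g^2,
\]
where the infimum is over all measurable estimators. If $g<\infty$, it is attained by $H\hat p$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the space of functions $h-a^Tc$ appearing in \eqref{eq:g}. With $a=\hat p-p$ and $h=\hat h-\half|p|^2$, the residual in \eqref{eq:ls} is $n-(h-a^Tc)$. So every minimizer has $h-a^Tc=\Pi n$. If $g<\infty$, then $h-a^Tc\mapsto Ha$ is a well-defined linear map of norm $g$, and $H\hat p-Hp$ is its value at $\Pi n$. This proves the statements about $H\hat p$ in both parts.

For the lower bounds, call $a=(a_1,a_2,a_3)\in\Pol_k^3$ \emph{regular} if the map
\[
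\Pol_k^2\to\Pol_{2k},\qquad(q_1,q_2)\mapsto a_1q_1+a_2q_2,
\]
is onto. The vector $(1,s^k,0)$ is regular. Hence some maximal minor of this map is a nonzero polynomial in the coefficients of $a$, and regular vectors are dense. Fix a regular $a$ and any $h\in\Pol_{2k}$, and put $f=h-a^Tc$.

(a) Choose $m\in\Pol_k^3$ with $a^Tm=h$. Then
\begin{equation}\label{eq:polar}
\half|c-(m\pm a)|^2=\half|c-m|^2+\half|a|^2\pm f .
\end{equation}
The states $m\pm a$ with noises $\mp f$ give the same data, so $2|Ha|\le2g'\|f\|_J$. By density, \eqref{eq:g} holds with $g'$ in place of $g$.

(b) Let $a^\perp=(-a_2,a_1,0)$. It is regular, and $a^Ta^\perp=0$. Choose $m_1,m_2\in\Pol_k^3$ with $m_1^Ta^\perp=h$ and $m_2^Ta^\perp=-\half|a|^2$. For $\Lambda>0$ consider the states
\[
p_\theta=\Lambda a^\perp+\theta a+\Lambda^{-1}(\theta m_1+\theta^2m_2),\qquad|\theta|\le\Theta .
\]
On expanding the square, the terms $\pm\half\theta^2|a|^2$ cancel, and
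\[
\half|c-p_\theta|^2=\half|c-\Lambda a^\perp|^2+\theta f+O(\Lambda^{-1}),\qquad
Hp_\theta=\Lambda Ha^\perp+\theta Ha+O(\Lambda^{-1}).
\]
The remainders are polynomials in $\theta$ with coefficients $O(\Lambda^{-1})$, so their derivatives obey the same bound. Let $\varrho<\infty$ be the worst-case risk of an estimator. Apply Lemma~\ref{lem:vt}, let $\Lambda\to\infty$, and then let $\Theta\to\infty$. This gives $\sigma^2(Ha)^2\le\varrho\|f\|_J^2$. By density the inequality holds for all $(a,h)$, so $\varrho\ge\sigma^2g^2$.
\end{proof}

Theorem~\ref{thm:minimax} concerns the worst case over all states, and the states used in (b) tend to infinity. It does not assert efficiency at each fixed state, where the constraint can help \cite{BSL}. A comparison that involves only bounded states is given below.

\section{Examples}\label{sec:examples}

The examples are analytical and use continuous measurements. Let $\bar b$ and $\bar c$ be the centroids of the $b_i$ and of the $c_i$, $1\le i\le n_r$, and let $\Sigma=\sum_i(b_i-\bar b)(b_i-\bar b)^T$. Expanding about the centroid gives
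\begin{equation}\label{eq:split}
e^T\Gamma(t,T)e=\int_t^{t+T}e^T\R\Sigma\R^Te\,ds+n_r\min_{\ell\in\Pol_1}\int_t^{t+T}(e^T\bar c-\ell)^2\,ds .
\end{equation}
The contributions of the rotating aperture and of the translation therefore add.

\emph{Four non-coplanar receivers.} Here $\Sigma\succ0$, so \eqref{eq:unc} holds for all readings, however noisy. Theorem~\ref{thm:source} then recovers the main theorem of \cite{MBOS}. Theorem~\ref{thm:main} gives robust global convergence without the bounds on range, angular velocity and acceleration used there.

\emph{Two receivers.} Let the baseline have length $l$ and inclination $\iota\in(0,\pi/2)$ to the horizontal, and let the vehicle yaw at a constant rate with period $T$. Then
\[
\int_t^{t+T}\R\Sigma\R^T\,ds=\tfrac14l^2T\operatorname{diag}(\cos^2\iota,\;\cos^2\iota,\;2\sin^2\iota)\succ0 .
\]
Two receivers thus suffice for any translation of bounded speed, including hovering and motion at constant depth.

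\emph{A level planar array.} If the array stays horizontal and moves at constant depth, then $\Gamma$ annihilates the vertical direction. By Theorem~\ref{thm:converse}, no number of receivers, no horizontal manoeuvre and no estimator gives a finite worst-case error from these sensors.

\emph{Sharpness of the gain.} Take $k=1$, $J=(t,t+NT]$ and $Hp=p(t+NT)$, with $N$ as in Theorem~\ref{thm:uco}. By \eqref{eq:gain}, $g\le6/\sqrt{N\gamma}$. For a hovering non-coplanar array ($\omega=0$, $v_r=0$) one may take $\gamma=T\lambda_{\min}(\Sigma)$. Let $e$ be a corresponding unit eigenvector. Apply \eqref{eq:polar} with $m=\bar b$ and $a=\theta e$, for any $\theta>0$. Then $\|f\|_J=\theta\sqrt{N\gamma}$, so every estimator has gain at least $1/\sqrt{N\gamma}$ already on the two static states $\bar b\pm\theta e$. Thus \eqref{eq:gain} is sharp up to the factor $6$.

\emph{Sharpness of the window.} Place three receivers at the vertices of a horizontal equilateral triangle inscribed in the unit circle about the origin. Let $\omega=0$, and let $v_r$ be a vertical triangular wave between $-1$ and $1$ whose ramps last $P\ge1$. With $T=1$ one has $\Delta=2$ and $\mu=3$. Every unit window contains an interval of length $\half$ on which the height of $c_0$ equals $\pm s^2/P$ plus an affine function. Since $\min_{\ell\in\Pol_1}\int_0^{1/2}(s^2-\ell)^2ds=1/5760$, equation \eqref{eq:split} gives \eqref{eq:unc} with $\gamma=1/(1920P^2)$. Hence $\chi<152P$.

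On a ramp, the common height of the receivers is a quadratic polynomial. By \eqref{eq:out}, with $a$ constant and vertical, the Gramian is singular on that ramp, whose length exceeds $\chi T/152$. The window length in Theorem~\ref{thm:uco} is therefore of optimal order. Replacing the wave by a single infinite ramp shows that the bound on $v_r$ cannot be dropped from that theorem.

\section{Conclusions}\label{sec:conclusions}

With bounded DVL readings and a measurement rate bounded above and below, robust USBL/DVL navigation in an unknown current is possible exactly when the swept array is uniformly non-coplanar. Four non-coplanar receivers are one way to meet this condition, and two receivers on a turning vehicle are another. Whenever any estimator is robust, a nine-state linear Kalman filter is robust too, and it converges globally at any prescribed exponential rate.

On finite intervals without process disturbances, the least-squares form of this filter is also exactly minimax over all states for noise on the squared ranges. The optimal constants in the presence of process disturbances, or under a prior bound on the state, are not determined here.

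\begin{thebibliography}{99}
\bibitem{MBOS} M. Morgado, P. Batista, P. Oliveira, and C. Silvestre, ``Position USBL/DVL sensor-based navigation filter in the presence of unknown ocean currents,'' arXiv:1008.4536, 2010.
\bibitem{BSO} P. Batista, C. Silvestre, and P. Oliveira, ``Single range aided navigation and source localization: observability and filter design,'' \emph{Systems \& Control Letters}, vol. 60, 2011.
\bibitem{IP} G. Indiveri and G. Parlangeli, ``Further results on the observability analysis and observer design for single range localization in 3D,'' arXiv:1308.0517, 2013.
\bibitem{Crasta} N. Crasta, M. Bayat, A. P. Aguiar, and A. M. Pascoal, ``Observability analysis of 3D AUV trimming trajectories in the presence of ocean currents using range and depth measurements,'' \emph{Annual Reviews in Control}, vol. 40, 2015.
\bibitem{HS} T. Hamel and C. Samson, ``Riccati observers for position and velocity bias estimation from either direction or range measurements,'' arXiv:1606.07735, 2016.
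\bibitem{TBD} D. Theodosis, S. Berkane, and D. V. Dimarogonas, ``State estimation for a class of linear systems with quadratic output,'' arXiv:2006.02688, 2020.
\bibitem{Berkane} S. Berkane, ``Uniform observability criteria for linear time-varying systems,'' arXiv:2610.34581, 2026.
\bibitem{BSL} A. Beck, P. Stoica, and J. Li, ``Exact and approximate solutions of source localization problems,'' \emph{IEEE Transactions on Signal Processing}, vol. 56, 2008.
\bibitem{BBH} G. Besan\c{c}on, G. Bornard, and H. Hammouri, ``Observer synthesis for a class of nonlinear control systems,'' \emph{European Journal of Control}, vol. 2, 1996.
\bibitem{PDS} M. Pacholska, F. D\"umbgen, and A. Scholefield, ``Relax and recover: guaranteed range-only continuous localization,'' \emph{IEEE Robotics and Automation Letters}, vol. 5, 2020.
\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson, ``Saving phase: injectivity and stability for phase retrieval,'' \emph{Applied and Computational Harmonic Analysis}, vol. 37, 2014.
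\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\end{thebibliography}

\end{document}
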